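\documentclass[12pt, onecolumn, letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, mathrsfs, enumerate, longtable, cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\def\qed{\hfill $\Box$\par\medskip}
\newcommand{\pf}[1]{\noindent\emph{Proof of #1}: }
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cV{\mathcal{V}}
\def\cB{\mathcal{B}}
\def\sF{\mathscr{F}}
\def\KK{\mathbb{K}}
\def\ZZ{\mathbb{Z}}
\def\bx{\pmb{x}}
\def\by{\pmb{y}}
\def\bc{\pmb{c}}
\def\vol{\mathrm{vol}}
\def\reg{\mathrm{reg}}
\def\ext{\mathrm{ext}}
\def\hdec{\text{-}\mathrm{dec}}
\def\Elo{\underline{E}}
\def\Eup{\overline{E}}

\begin{document}

\title{Redundancy Exponents in the Class of\\ $k$-bit Delay Decodable Codes}
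\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an independent and identically distributed (i.i.d.) source on a finite alphabet, let $R_k$ be the least redundancy of a binary code with finitely many code tables and at most $k$ bits of decoding delay.
It is known that one bit of delay gives no gain over the Huffman code, and that AIFV codes are optimal for $k = 2$.
This paper studies how fast $R_k$ tends to zero for a fixed source whose probabilities are not all powers of $1/2$.
We prove that $R_k = 2^{-2k+o(k)}$ if and only if at least one symbol probability is transcendental.
This determines the exponent for all but countably many sources.
If all the probabilities are powers of $1/b$ for one integer $b$ that is not a power of $2$, as for the uniform ternary source, then $R_k = 2^{-4k/3+o(k)}$.
No source has an exponent below $4/3$.
\end{abstract}

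\section{Introduction}
\label{sec:introduction}

An i.i.d.\ source emits symbols of a finite alphabet $\cS$ of size $\sigma \geq 2$ according to a distribution $\mu$, where $\mu(s) > 0$ for all $s \in \cS$.
An encoder replaces each symbol by a binary codeword, taken from one of finitely many code tables.
The decoder must be able to identify each symbol at most $k$ bits after the end of its codeword.
The \emph{redundancy} of such a code is its average codeword length minus the entropy $H(\mu)$, and $R_k(\mu)$ denotes the least possible redundancy.
If $\mu$ is \emph{dyadic}, that is, every $\mu(s)$ is a power of $1/2$, then the Huffman code \cite{Huffman} already has redundancy zero.

For example, let $\cS = \{\mathrm{a}, \mathrm{b}\}$ and $(\mu(\mathrm{a}), \mu(\mathrm{b})) = (3/4, 1/4)$, so that $H(\mu) = 0.811\ldots$.
The Huffman code spends one bit per symbol.
The code in Table \ref{tab:example} has two code tables $f_0, f_1$, and it moves to the table with index $\tau_i(s)$ after encoding $s$ with $f_i$.
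It needs a $2$-bit delay, and its average codeword length is $23/28 = 0.821\ldots$.

\begin{table}[h]
\caption{A $2$-bit delay decodable code ($\lambda$ is the empty sequence).}
\label{tab:example}
\centering
\begin{tabular}{ccccc}
\hline
$s \in \cS$ & $f_0(s)$ & $\tau_0(s)$ & $f_1(s)$ & $\tau_1(s)$\\
\hline \hline
a & $\lambda$ & 1 & 1 & 0\\
b & 00 & 0 & 01 & 0\\
\hline
\end{tabular}
\end{table}

Codes of this kind were introduced as AIFV codes by Yamamoto, Tsuchihashi, and Honda \cite{YTH}, and extended to longer delays in \cite{HYH, SKM}.
Hashimoto and Iwata \cite{HI1} defined the general class of $k$-bit delay decodable code-tuples and proved that the Huffman code is optimal for $k \leq 1$.
They later showed that AIFV codes are optimal for $k = 2$ \cite{HI2}.
For general $k$, there are bounds on the number of code tables of an optimal code \cite{HI3, HI4} and constructions by integer programming \cite{SNYKM}.
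These results do not say how much delay is needed to come within a given distance of the entropy.

The closest work on that question is by Shayevitz, Meron, Feder, and Zamir \cite{SMFZ}, who count the delay in source symbols instead of code bits.
They give an exponentially decaying upper bound on the redundancy for all sources, and a lower bound with a different exponent for almost all sources.
For delay counted in code bits, they note that finite-precision arithmetic coding gives exponential decay, and that the earlier works gave no lower bound \cite[Section I]{SMFZ}.
Diophantine approximation has been applied to variable-to-variable codes \cite{Khodak, BDS}, and to the precision of stored probabilities when the delay is unlimited \cite{Reznik}.
To our knowledge, the exponential rate of $R_k(\mu)$ has not been determined for any non-dyadic source.

In this paper, we determine this rate for all but countably many sources, and we show that it depends on the arithmetic nature of the probabilities.
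For a fixed non-dyadic $\mu$ and $k \to \infty$, Theorem \ref{thm:main} gives the following.
\begin{itemize}
\item If some $\mu(s)$ is transcendental, then $R_k(\mu) = 2^{-2k+o(k)}$.
\item If every $\mu(s)$ is algebraic, then $R_k(\mu) \geq 2^{-(2-\beta)k - o(k)}$ for some $\beta = \beta(\mu) > 0$.
\item In every case, $R_k(\mu) \leq 2^{-4k/3+o(k)}$. Equality holds if all $\mu(s)$ are powers of $1/b$ for one integer $b$, and for no other source with rational probabilities.
\end{itemize}
Thus, to reach a small redundancy $R$, almost every source needs $(1/2+o(1))\log_2(1/R)$ bits of delay, whereas the uniform ternary source needs $(3/4+o(1))\log_2(1/R)$ bits.
For the algebraic sources not covered by the equality case above, we obtain bounds on the exponent but not its exact value.

\section{Preliminaries}
\label{sec:preliminary}

Logarithms are to base $2$.
Let $\cC := \{0, 1\}$, and let $\mathcal{A}^{\ast}$ be the set of finite sequences (\emph{words}) over a set $\mathcal{A}$.
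We write $\lambda$ for the empty word, $|\bx|$ for the length of $\bx$, and $\bx \preceq \by$ when $\bx$ is a prefix of $\by$.
For $\bx = x_1 \ldots x_n \in \cS^{\ast}$, put $\mu(\bx) := \mu(x_1) \cdots \mu(x_n)$.
For a prefix-free set $\cG \subseteq \cS^{\ast}$, put $\mu(\cG) := \sum_{\bx \in \cG} \mu(\bx)$.
A \emph{dictionary} is a finite prefix-free set $\cD$ of non-empty source words with $\mu(\cD) = 1$.
Let $\mu_{\min} := \min_s \mu(s)$.

For $\bc \in \cC^{\ast}$, the interval $I(\bc) := [0.\bc,\ 0.\bc + 2^{-|\bc|})$ is called a \emph{cell of level $|\bc|$}.
A \emph{$k$-set} is a non-empty union of cells of level $k$.
For $M \subseteq [0, 1)$, let $\vol(M)$ be its Lebesgue measure, and let $\bc M := \{0.\bc + 2^{-|\bc|}t : t \in M\}$ be its scaled copy in $I(\bc)$.

Constants implied by $O(\cdot)$ may depend on $\mu$ and on parameters declared to be fixed.
They never depend on $k$ or on the code.

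\subsection{Code-Tuple}

Definitions \ref{def:tuple}, \ref{def:delay}, and \ref{def:length} recall the model of \cite{HI1}.

\begin{definition}
\label{def:tuple}
A \emph{code-tuple} $F(f, \tau)$ consists of a non-empty finite index set $[F]$, code tables $f_i : \cS \to \cC^{\ast}$, and mappings $\tau_i : \cS \to [F]$, $i \in [F]$.
These are extended to words by $f^{\ast}_i(\lambda) = \lambda$, $\tau^{\ast}_i(\lambda) = i$, and
\[
f^{\ast}_i(s\bx) = f_i(s) f^{\ast}_{\tau_i(s)}(\bx), \qquad \tau^{\ast}_i(s\bx) = \tau^{\ast}_{\tau_i(s)}(\bx).
\]
We write $F \in \sF_{\ext}$ if each $i \in [F]$ admits a word $\bx$ with $f^{\ast}_i(\bx) \neq \lambda$.
\end{definition}

\subsection{$k$-bit Delay Decodable Code-Tuple}

\begin{definition}
\label{def:delay}
A pair $(\bx, \bc) \in \cS^{\ast} \times \cC^{\ast}$ is \emph{$f^{\ast}_i$-positive} if all words $\bx'$ with $f^{\ast}_i(\bx)\bc \preceq f^{\ast}_i(\bx')$ begin with $\bx$.
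It is \emph{$f^{\ast}_i$-negative} if none of them does.
We call $F$ \emph{$k$-bit delay decodable}, and write $F \in \sF_{k\hdec}$, if every pair in $\cS^{\ast} \times \cC^k$ is $f^{\ast}_i$-positive or $f^{\ast}_i$-negative for every $i \in [F]$.
\end{definition}

We use a geometric form of this condition. It is a version of the rule on modes in \cite{SKM}.

\begin{definition}
\label{def:layout}
A \emph{$k$-layout} of $F$ is a family $(M_i)_{i \in [F]}$ of $k$-sets such that, for each $i$, the sets $f_i(s)M_{\tau_i(s)}$, $s \in \cS$, are pairwise disjoint subsets of $M_i$.
Given a $k$-layout, we put
\[
A_i(\bx) := f^{\ast}_i(\bx) M_{\tau^{\ast}_i(\bx)}, \qquad W_i := 2^k \vol(M_i) \in \{1, 2, \ldots, 2^k\}.
\]
\end{definition}

By induction, $A_i(\by) \subseteq A_i(\bx)$ if $\bx \preceq \by$, and the two sets are disjoint if neither word is a prefix of the other.
The inclusion is strict for $\bx \neq \by$ because $\sigma \geq 2$.

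\begin{example}
The code-tuple in Table \ref{tab:example} has the $2$-layout $M_0 = [0, 1)$, $M_1 = [1/4, 1)$.
\end{example}

\begin{lemma}
\label{lem:layout}
A code-tuple $F$ has a $k$-layout if and only if $F \in \sF_{\ext} \cap \sF_{k\hdec}$.
\end{lemma}
\pf{Lemma \ref{lem:layout}}
(Proof of ``if'')
Let $M_i$ be the union of the cells $I(\bc)$ over all $\bc \in \cC^k$ that are prefixes of some $f^{\ast}_i(\bx)$.
It is non-empty since $F \in \sF_{\ext}$, and it contains each $f_i(s)M_{\tau_i(s)}$.
Suppose that the sets of two symbols $s \neq s'$ meet, where $|f_i(s)| \leq |f_i(s')|$.
Then for some $\bc \in \cC^k$, the word $f_i(s)\bc$ is a prefix of some $f^{\ast}_i(s\bx)$ and of some $f^{\ast}_i(s'\bx')$.
So $(s, \bc)$ is neither positive nor negative, a contradiction.

(Proof of ``only if'')
If $f^{\ast}_i$ were identically $\lambda$, the sets $A_i(\bx)$, $\bx \in \cS^{k+1}$, would be more than $2^k$ disjoint $k$-sets. Hence $F \in \sF_{\ext}$.
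Let $(\bx, \bc) \in \cS^{\ast} \times \cC^k$.
The cell $\Delta := I(f^{\ast}_i(\bx)\bc)$ is either contained in $A_i(\bx)$ or disjoint from it.
Also, $f^{\ast}_i(\bx)\bc \preceq f^{\ast}_i(\bx')$ implies $A_i(\bx') \subseteq \Delta$.
In the first case this forces $\bx \preceq \bx'$, and in the second case it forces $\bx \not\preceq \bx'$.
\qed

\subsection{Redundancy of Code-Tuple}

\begin{definition}
\label{def:length}
The indices of the code tables in use form a Markov chain, which moves from $i$ to $\tau_i(s)$ with probability $\mu(s)$.
We write $F \in \sF_{\reg}$ if this chain has a unique stationary distribution $(\pi_i)$.
In that case, the \emph{average codeword length} is $L(F) := \sum_{i} \pi_i \sum_s \mu(s)|f_i(s)|$.
\end{definition}

\begin{definition}
\label{def:exponent}
Let $\sF_k := \sF_{\reg} \cap \sF_{\ext} \cap \sF_{k\hdec}$ and $R_k(\mu) := \inf_{F \in \sF_k} L(F) - H(\mu)$.
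The lower and upper \emph{redundancy exponents} of $\mu$ are
\[
\Elo(\mu) := \liminf_{k \to \infty} \frac{-\log R_k(\mu)}{k}, \qquad
\Eup(\mu) := \limsup_{k \to \infty} \frac{-\log R_k(\mu)}{k},
\]
where $-\log 0 := \infty$.
\end{definition}

From now on, each $F \in \sF_k$ is equipped with a $k$-layout. We define
\begin{equation}
\label{eq:q}
q_i(\bx) := \frac{\vol(A_i(\bx))}{\vol(M_i)} = 2^{-|f^{\ast}_i(\bx)|} \frac{W_{\tau^{\ast}_i(\bx)}}{W_i},
\qquad
D_i^{(n)} := \sum_{\bx \in \cS^n} \mu(\bx) \log \frac{\mu(\bx)}{q_i(\bx)}.
\end{equation}
The next lemma expresses the redundancy as a divergence, in the manner of \cite{SMFZ}.

\begin{lemma}
\label{lem:div}
For any $F \in \sF_k$, $i \in [F]$, and $m, n \geq 1$, the following statements (i)--(iii) hold.
\begin{enumerate}[(i)]
\item $D_i^{(n)} \geq 0$ and $D_i^{(m+n)} = D_i^{(m)} + \sum_{\bx \in \cS^m} \mu(\bx) D^{(n)}_{\tau^{\ast}_i(\bx)}$.
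\item $\sum_{j} \pi_j D_j^{(n)} = n(L(F) - H(\mu))$.
\item For any dictionary $\cD$ whose words have length at most $n$,
\[
\sum_{\bx \in \cD} \Bigl(\sqrt{\mu(\bx)} - \sqrt{q_i(\bx)}\Bigr)^2 + \Bigl(1 - \sum_{\bx \in \cD} q_i(\bx)\Bigr) \leq D_i^{(n)}.
\]
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem:div}}
The sum of $q_i$ over a prefix-free set is at most $1$, and $q_i(\bx\by) = q_i(\bx)q_{\tau^{\ast}_i(\bx)}(\by)$. These facts give (i).
For (ii), insert the formula (\ref{eq:q}) for $q_j$; the terms $\log W_j$ and $\log W_{\tau^{\ast}_j(\bx)}$ cancel by stationarity.
The left side of (iii) equals $2 - 2\sum_{\bx \in \cD}\sqrt{\mu(\bx)q_i(\bx)}$.
By the Cauchy--Schwarz inequality, it does not decrease when $\cD$ is replaced by $\cS^n$.
Now apply $2 - 2\sqrt{t} \leq -\ln t$ to $t = q_i(\bx)/\mu(\bx)$ to obtain the bound $D_i^{(n)} \ln 2$.
\qed

\section{The Redundancy Exponents}
\label{sec:main}

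For an integer $b \geq 2$, we call $\mu$ \emph{$b$-adic} if every $\mu(s)$ is a power of $1/b$.
In particular, the uniform distribution is $\sigma$-adic.
If all $\mu(s)$ are rational, we define
\begin{equation}
\label{eq:kappa}
\kappa(\mu) := \sum_{\ell \text{ prime}} \ \max_{s \in \cS} \frac{\log |\mu(s)|_{\ell}}{\log (1/\mu(s))},
\end{equation}
where $|\cdot|_{\ell}$ is the $\ell$-adic absolute value, with $|\ell|_{\ell} = 1/\ell$.
Our main result is the following.

\begin{theorem}
\label{thm:main}
For any non-dyadic $\mu$, the following statements (i)--(v) hold.
\begin{enumerate}[(i)]
\item $4/3 \leq \Elo(\mu) \leq \Eup(\mu) \leq 2$.
\item If some $\mu(s)$ is transcendental, then $\Elo(\mu) = \Eup(\mu) = 2$.
\item If every $\mu(s)$ is algebraic, then $\Eup(\mu) < 2$.
\item If $\mu$ is $b$-adic for some $b$, then $\Elo(\mu) = \Eup(\mu) = 4/3$.
\item If every $\mu(s)$ is rational and $\mu$ is not $b$-adic for any $b$, then
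\[
\Elo(\mu) \geq \frac{4\kappa(\mu)}{2\kappa(\mu)+1} > \frac{4}{3}.
\]
\end{enumerate}
\end{theorem}

\begin{example}
The exponent is $4/3$ for $(1/3, 1/3, 1/3)$, and it is $2$ for $(1/\mathrm{e}, 1 - 1/\mathrm{e})$.
For $(0.1, 0.2, 0.3, 0.4)$, we have $\kappa = 1/\log(10/3) + \log 5/\log(5/2) = 2.33\ldots$, and hence $1.64 < \Elo \leq \Eup < 2$.
\end{example}

The theorem comes from a balance between two costs.
To produce a code bit, the encoder must divide the source sequences into two sets of prescribed probabilities, and an error $\eta$ in this division costs about $\eta^2$.
A precise division uses source words of small probability, say $1/B$.
The $k$-bit delay forces such probabilities to be rounded in steps of about $2^{-k}$, which costs about $4^{-k}B$.
A $b$-adic source only offers $\eta \approx 1/B$, so the best total is $2^{-4k/3}$.
A transcendental probability makes $\eta$ smaller than any power of $1/B$.
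The proof is divided as follows.
\begin{enumerate}
\item In Subsection \ref{subsec:construction}, we construct a code-tuple whose redundancy is essentially $\eta^2 + 4^{-k}B$.
\item In Subsection \ref{subsec:division}, we find attainable pairs $(B, \eta)$ for each class of sources.
\item In Subsection \ref{subsec:two}, we prove $\Eup \leq 2$ by using Hankel determinants.
\item In Subsection \ref{subsec:algebraic}, we improve this bound for algebraic sources by using the subspace theorem.
\item In Subsection \ref{subsec:final}, we combine these results.
\end{enumerate}

\subsection{Construction of a Code-Tuple from a Division of the Source}
\label{subsec:construction}

\begin{definition}
\label{def:divisible}
Let $P \geq 2$, $B \geq 1$, and $\eta > 0$.
We call $\mu$ \emph{$(P, B, \eta)$-divisible} if there is an interval $[\theta, \theta + 1/P] \subseteq [0, 1]$ such that each $\alpha$ in it admits a prefix-free set $\cG \subseteq \cS^{\ast}$ with
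\[
|\mu(\cG) - \alpha| \leq \eta, \qquad \sum_{\bx \in \cG} |\bx| \leq P, \qquad \mu(\bx) \geq 1/B \ \text{ for all } \bx \in \cG.
\]
\end{definition}

This subsection proves the following Lemma \ref{lem:code}.

\begin{lemma}
\label{lem:code}
There is a constant $C_1$, depending only on $\mu$, with the following property.
If $k \geq 2$, $\mu$ is $(P, B, \eta)$-divisible, and $(kP)^{C_1}\max\{\eta, 2^{-k}B\} \leq 1$, then
\[
R_k(\mu) \leq (kP)^{C_1} (\eta^2 + 4^{-k}B).
\]
\end{lemma}

We first pass from one target probability to several.

\begin{lemma}
\label{lem:multi}
Let $\mu$ be $(P, B, \eta)$-divisible.
Let $2 \leq J \leq 4$, and let $\alpha_1, \ldots, \alpha_J \geq \rho > 3\eta$ have sum $1$.
Then there is a dictionary $\cD$ with a partition $\cG_1, \ldots, \cG_J$ such that
\[
|\mu(\cG_j) - \alpha_j| \leq 3\eta, \qquad |\cD| \leq C_2\bigl(P + \log(1/\rho)\bigr), \qquad \min_{\bx \in \cD}\mu(\bx) \geq \frac{\rho}{C_2PB},
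\]
where $C_2 \geq 1$ depends only on $\mu$.
\end{lemma}
\pf{Lemma \ref{lem:multi}}
As in arithmetic coding, represent the source words $\bx$ by nested subintervals of $[0, 1)$ of length $\mu(\bx)$.
Let $Y \subsetneq [0, 1)$ be an interval and let $0 < m < 1$.
Consider the words whose interval lies in $Y$, and whose parent (the word without its last symbol) has probability above $m$ and an interval not contained in $Y$.
We call this prefix-free set the \emph{$m$-filling} of $Y$.
It covers every point of $Y$ farther than $m$ from both ends, and its words have probability at least $\mu_{\min}m$.
They have at most two proper prefixes of each length, hence $O(1 + \log(1/m))$ proper prefixes in total.

Since $\alpha_J \geq \rho$, there are disjoint intervals $Y_j \subseteq [0, 1)$ of length $\alpha_j + \rho/3$ for $j < J$.
Let $\by_j$ be the shortest word of probability at most $\rho/6$ whose interval contains the point at distance $\rho/6$ to the left of the right end of $Y_j$.
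Its interval lies in the last part of $Y_j$ of length $\rho/3$, and $\mu(\by_j) \geq \mu_{\min}\rho/6$.

Take the $\frac{\mu(\by_j)}{2P}$-filling of the initial part of $Y_j$ of length $\alpha_j - \theta\mu(\by_j)$.
Its probability is $\alpha_j - \alpha\mu(\by_j)$ for some $\alpha \in [\theta, \theta + 1/P]$.
Choose $\cG$ for this $\alpha$ as in Definition \ref{def:divisible}, and let $\cG_j$ be the union of the filling and $\{\by_j\bx : \bx \in \cG\}$.
Then $|\mu(\cG_j) - \alpha_j| \leq \eta$.

The words chosen so far form a prefix-free set with $O(P + \log(1/\rho))$ proper prefixes.
Let $\cG_J$ consist of all words $\bx s$ such that $\bx$ is one of these proper prefixes and $\bx s$ is not a prefix of a chosen word.
The union of $\cG_1, \ldots, \cG_J$ is a dictionary, so $|\mu(\cG_J) - \alpha_J| \leq 3\eta$.
The bounds on the number of words and on their probabilities follow from the estimates above.
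\qed

\pf{Lemma \ref{lem:code}}
Put
\[
N := CkP, \qquad \delta := \frac{1}{40kN^2}, \qquad \rho := \frac{\delta^2}{2}, \qquad B' := \frac{C_2PB}{\rho},
\]
where $C \geq 1$ is a constant so large that $C_2(P + \log(1/\rho)) \leq N$.
The numbers $N$, $1/\delta$, $1/\rho$, and $B'/B$ are all at most $(kP)^{O(1)}$.
Hence, for large $C_1$, the hypothesis gives
\begin{equation}
\label{eq:small}
\eta \leq \rho/24, \qquad 2^{-k}B' \leq \delta/24.
\end{equation}

An interval that barely crosses the boundary of a large cell is expensive to divide. The following notion excludes such intervals.
A number $e$ is \emph{good in} a cell $\Delta$ if, for every integer $l$ with $2^{-l} \leq \vol(\Delta)$, the distance from $2^le$ to $\ZZ$ is either $0$ or at least $\delta$.
Directly from this definition, we have the following.
\begin{quote}
$(\ast)$ Let $\Delta$ be the smallest cell containing an interval $[e, e')$, and suppose that $e$ and $e'$ are good in $\Delta$. Then the midpoint of $\Delta$ cuts $[e, e')$ into two intervals of length at least $\delta\,\vol(\Delta)/2$ each.
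\end{quote}
A \emph{shape} is a union of one or two disjoint intervals $[e, e') \subseteq [0, 1)$, each of length at least $\delta$, whose endpoints are multiples of $2^{-k}$ and are good in $[0, 1)$.
There are finitely many shapes, and $[0, 1)$ is one of them.
In Steps 1--3, we tile an arbitrary shape $M$ by scaled copies of shapes.

\emph{Step 1: dividing the source.}
Cut each interval of $M$ as in $(\ast)$.
This gives intervals $I_1, \ldots, I_J$, where $J \in \{2, 4\}$, of length at least $\delta^2/2 = \rho$.
Their endpoints are multiples of $2^{-k}$, since $\delta > 2^{-k}$.
Each $I_j$ occupies more than half of a cell $\Delta_j$ that has the cut point as an endpoint.
Both endpoints of $I_j$ are good in $\Delta_j$.
Apply Lemma \ref{lem:multi} with $\alpha_j := \vol(I_j)/\vol(M)$.
We obtain a dictionary $\cD_M = \cG_1 \cup \cdots \cup \cG_J$ of at most $N$ words, each of probability at least $1/B'$.

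\emph{Step 2: rounding.}
By rounding partial sums, choose multiples $v(\bx)$ of $2^{-k}$ for $\bx \in \cG_j$ such that
\[
\sum_{\bx \in \cG_j} v(\bx) = \vol(I_j), \qquad \Bigl|v(\bx) - \vol(I_j)\frac{\mu(\bx)}{\mu(\cG_j)}\Bigr| \leq 2^{-k}.
\]
Then $q(\bx) := v(\bx)/\vol(M)$ is a probability distribution on $\cD_M$. From (\ref{eq:small}),
\[
|q(\bx) - \mu(\bx)| \leq \frac{4\eta}{\rho}\mu(\bx) + \frac{2^{-k}}{\delta} \leq \frac{\mu(\bx)}{2}.
\]
It follows that $v(\bx) \geq \delta/(2B') \geq 12 \cdot 2^{-k}$, and that
\begin{equation}
\label{eq:cost}
\sum_{\bx \in \cD_M} \mu(\bx)\log\frac{\mu(\bx)}{q(\bx)}
\leq (\log \mathrm{e}) \sum_{\bx \in \cD_M} \frac{(q(\bx) - \mu(\bx))^2}{q(\bx)}
= O\Bigl(\frac{\eta^2}{\rho^2} + \frac{4^{-k}NB'}{\delta^2}\Bigr).
\end{equation}

\emph{Step 3: placing the words.}
Fix $j$ and write $I_j = [e, e')$.
Let $\bx_0 \in \cG_j$ maximize $v$, and put $v_0 := v(\bx_0)$. Then $v_0 \geq \vol(\Delta_j)/(2N)$.
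Choose a multiple $t$ of $2^{-k}$ in $[v_0/3, 2v_0/3]$; there are at least $2^kv_0/3 - 1 \geq 2^kv_0/4$ choices.
Assign to the other words $\bx \in \cG_j$ consecutive intervals $M(\bx)$ of length $v(\bx)$, starting at $e + t$.
Let $M(\bx_0)$ be the union of the two remaining intervals at the ends of $I_j$.

We claim that some $t$ makes all the new endpoints good in $\Delta_j$.
There are at most $N$ of them, and each equals $t$ plus a constant.
Only the levels $l < k$ with $2^{-l} \leq \vol(\Delta_j)$ have to be checked.
Fix one endpoint and one such level.
As $t$ varies, the endpoint comes within $\delta 2^{-l}$ of at most $2^lv_0/3 + 2$ multiples of $2^{-l}$, and each of these excludes at most $2\delta 2^{k-l}$ values of $t$.
So at most
\[
2^k\delta\,(v_0 + 4\vol(\Delta_j)) \leq 9N\delta\,2^kv_0
\]
values are excluded.
Over all endpoints and levels, at most $9kN^2\delta\,2^kv_0 < 2^kv_0/4$ values are excluded. This proves the claim.

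Fix such a $t$.
Let $I(\bc(\bx_0)) := \Delta_j$, and for $\bx \neq \bx_0$ let $I(\bc(\bx))$ be the smallest cell containing $M(\bx)$.
Then
\[
M(\bx) = \bc(\bx) M'(\bx) \quad \text{for a shape } M'(\bx).
\]
Indeed, the conditions on the endpoints survive rescaling.
The condition on the lengths follows from $v_0/3 \geq \delta\,\vol(\Delta_j)$ for $\bx_0$, and from $(\ast)$ for the other words.

\emph{Step 4: the code-tuple.}
The indices are the pairs $(M, \bx)$, where $M$ is a shape and $\bx$ is a proper prefix of a word of $\cD_M$.
Define
\[
\bigl(f_{(M, \bx)}(s),\ \tau_{(M, \bx)}(s)\bigr) :=
\begin{cases}
\bigl(\lambda,\ (M, \bx s)\bigr) & \text{if } \bx s \notin \cD_M,\\
\bigl(\bc(\bx s),\ (M'(\bx s), \lambda)\bigr) & \text{if } \bx s \in \cD_M.
\end{cases}
\]
Associate with $(M, \bx)$ the union of the sets $M(\by)$ over all $\by \in \cD_M$ with $\bx \preceq \by$.
This is a $k$-layout.
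Keep only one closed communicating class of indices.
By Lemma \ref{lem:layout}, the resulting code-tuple $F$ belongs to $\sF_k$.

An index $(M, \bx s)$ can be entered only from $(M, \bx)$, so $\pi_{(M, \bx)} = \pi_{(M, \lambda)}\mu(\bx)$.
For each $M$, the sum $\sum_{\bx}\mu(\bx)D^{(1)}_{(M, \bx)}$ telescopes to the left side of (\ref{eq:cost}).
Since $\sum_M \pi_{(M, \lambda)} \leq 1$, Lemma \ref{lem:div} (ii) shows that $L(F) - H(\mu)$ is bounded by the right side of (\ref{eq:cost}).
\qed

\subsection{How Finely a Source Can Be Divided}
\label{subsec:division}

The next lemma turns digit expansions, with digits of either sign, into sets of source words.

\begin{lemma}
\label{lem:digits}
Let $K \geq 2$ and $n_s \geq 0$, $s \in \cS$, be integers, and put $n := 2 + \max_s n_s$.
Suppose that every $t \in [0, 1]$ is within $\eta$ of a number
\begin{equation}
\label{eq:digits}
\sum_{s \in \cS}\sum_{j=0}^{n_s} c_{s, j}\,\mu(s)^j \qquad \text{with } c_{s, j} \in \ZZ,\ |c_{s, j}| \leq K.
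\end{equation}
Then $\mu$ is $(P, B, \eta)$-divisible with $P = (Kn)^{O(1)}$ and $B = K^{O(1)}\max_s \mu(s)^{-n_s}$, where the implied constants depend only on $\mu$.
\end{lemma}
\pf{Lemma \ref{lem:digits}}
Take two symbols $a \neq a'$ and put $m := \lceil\log(2K\sigma)\rceil$.
The $2^m$ words of $\{aa', a'a\}^m$ have equal lengths and equal probabilities.
Choose disjoint sets $\mathcal{U}_s$, $s \in \cS$, of $2K$ of these words each.
Let $\pmb{w}_s$ be a word that contains every symbol exactly once and does not begin with $s$.
The words
\[
\pmb{u}\,s^j\,\pmb{w}_s \qquad (s \in \cS,\ \pmb{u} \in \mathcal{U}_s,\ 0 \leq j \leq n_s)
\]
form a prefix-free set of total length $(Kn)^{O(1)}$.
Their probabilities are $\omega\mu(s)^j$, where the factor $\omega = K^{-O(1)}$ is common to all of them.

Let $2\theta \leq 1$ be their total probability. Then $\omega \leq \theta$, so $[\theta, \theta + \omega] \subseteq [0, 1]$.
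If we select $K + c_{s, j}$ words for each pair $(s, j)$, we obtain a set whose probability is $\theta$ plus $\omega$ times the number (\ref{eq:digits}).
Hence every point of $[\theta, \theta + \omega]$ is attained to within $\eta$.
\qed

\begin{lemma}
\label{lem:kappa}
If all $\mu(s)$ are rational, then $\kappa(\mu) \geq 1$, with equality if and only if $\mu$ is $b$-adic for some $b$.
\end{lemma}
\pf{Lemma \ref{lem:kappa}}
For each $s$, the fractions in (\ref{eq:kappa}) form a vector, indexed by the primes, whose entries sum to $1$.
Hence $\kappa \geq 1$, with equality if and only if these $\sigma$ vectors coincide.
They coincide when $\mu$ is $b$-adic.
Conversely, $\sum_s \mu(s) = 1$ implies $\max_s|\mu(s)|_{\ell} \geq 1$ for every $\ell$, so a common vector has no negative entry.
Then the numbers $1/\mu(s)$ are integers with proportional prime exponents, and so they are powers of one integer.
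\qed

\begin{lemma}
\label{lem:achieve}
The following statements (i)--(iii) hold.
\begin{enumerate}[(i)]
\item For any $\mu$, we have $R_k(\mu) \leq k^{O(1)}2^{-4k/3}$.
\item If all $\mu(s)$ are rational, then $R_k(\mu) \leq k^{O(1)}2^{-4\kappa k/(2\kappa+1)}$, where $\kappa = \kappa(\mu)$.
\item If some $\mu(s)$ is transcendental, then $R_k(\mu) \leq 2^{-2k+o(k)}$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem:achieve}}
In each case we apply Lemma \ref{lem:digits} and then Lemma \ref{lem:code}, for large $k$.
We use the greedy expansion: for $0 < \vartheta < 1$, every $t \in [0, 1]$ is within $\vartheta^r$ of a sum $\sum_{j=1}^{r}c_j\vartheta^j$ with integers $0 \leq c_j \leq 1/\vartheta$.

(Proof of (i))
Expand in the base $\vartheta = \mu(s)$ for any one symbol $s$, with the least $r$ such that $\vartheta^r \leq 2^{-2k/3}$.
This gives $P = k^{O(1)}$, $B = O(2^{2k/3})$, and $\eta = 2^{-2k/3}$.

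(Proof of (ii))
Put $\beta := 2/(2\kappa+1) \leq 2/3$ and $n_s := \lfloor \beta k/\log(1/\mu(s)) \rfloor$.
Let $b_s$ be the reduced denominator of $\mu(s)$, and let $G$ be the least common multiple of the numbers $b_s^{n_s}$.
Comparing prime factors with (\ref{eq:kappa}), we obtain $\log G = \kappa\beta k - O(1)$.

We have $G^{-1}\ZZ = \sum_s b_s^{-n_s}\ZZ$.
Also, $\mu(s)^j$ generates the cyclic group $b_s^{-j}\ZZ/b_s^{-j+1}\ZZ$ of order $b_s$.
Hence every multiple of $1/G$ has the form $c + \sum_s\sum_{j=1}^{n_s}c_{s, j}\mu(s)^j$ with integers $c$ and $0 \leq c_{s, j} < b_s$.
The double sum is $O(1)$, so $c = O(1)$ for the multiples in $[0, 1]$.
This gives $P = k^{O(1)}$, $B = O(2^{\beta k})$, and $\eta = O(2^{-\kappa\beta k})$.
Finally, $2\kappa\beta = 2 - \beta = 4\kappa/(2\kappa+1)$.

(Proof of (iii))
Let $p = \mu(s)$ be transcendental. Fix a small $\varepsilon > 0$ and put $d := \lceil 2/\varepsilon \rceil$.
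Consider the $(N+1)^{d+1}$ polynomials of degree at most $d$ with coefficients in $\{0, \ldots, N\}$.
Their values at $p$ are distinct and lie in $[0, (d+1)N]$.
So the difference $Q$ of two of them satisfies
\[
0 < \vartheta := Q(p) \leq (d+1)N^{-d}, \qquad \|Q\| \leq (d+1)N,
\]
where $\|Q\|$ is the sum of the absolute values of the coefficients.
Fix $N$ so large that $\vartheta < 1$ and $2^d\|Q\| \leq \vartheta^{-\varepsilon}$.

Expand in the base $\vartheta$, with the least $r$ such that $\vartheta^r \leq 2^{-k}$.
The integer polynomial $\sum_{j=1}^{r}c_jQ^j$ has degree at most $rd \leq \varepsilon k + O(1)$.
Its coefficients are at most $r\vartheta^{-1}\|Q\|^r = O(k2^{\varepsilon k})$ in absolute value.
This gives $\eta = 2^{-k}$ and $P, B \leq 2^{C\varepsilon k + o(k)}$.
Hence $R_k(\mu) \leq 2^{-2k + C'\varepsilon k + o(k)}$, where $C$ and $C'$ depend only on $\mu$.
Let $\varepsilon \to 0$.
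\qed

\subsection{The Exponent Is at Most $2$}
\label{subsec:two}

In the rest of this section, $\mu$ is non-dyadic.
Then some $\log\mu(s)$ is irrational.
Otherwise $\mu(s) = 2^{-a_s/n}$ for integers $a_s$ and $n$.
The numbers $1, 2^{1/n}, \ldots, 2^{(n-1)/n}$ are linearly independent over $\mathbb{Q}$, so the equation $\sum_s 2^{-a_s/n} = 1$, whose terms are positive, would force $n$ to divide every $a_s$.
We fix a symbol $s_0$ such that
\[
p := \mu(s_0) \quad \text{satisfies} \quad \log p \notin \mathbb{Q}.
\]

We first show that in a code-tuple of small redundancy, the integers $W_i$ follow a long geometric progression, up to powers of $2$.
Repeating $s_0$ would give words that are too improbable for this purpose, so we vary the composition of a long typical word instead.

\begin{lemma}
\label{lem:probe}
Let $k$ be large, $F \in \sF_k$, and $R := L(F) - H(\mu) \leq 2^{-k}$.
Then there are a real $\xi > 0$, indices $i_m \in [F]$, and integers $l_m$, for $0 \leq m \leq k^2$, such that
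\[
\Bigl|\frac{W_{i_m}}{\xi p^m2^{l_m}} - 1\Bigr| \leq k^{O(1)}\sqrt{R}, \qquad D_{i_m}^{(k^2)} \leq k^{O(1)}R.
\]
\end{lemma}
\pf{Lemma \ref{lem:probe}}
Let $\mathcal{T}_m$ be the set of words consisting of $\lfloor k^4\mu(s) \rfloor$ copies of each symbol $s$ and $m$ further copies of $s_0$.
Their common length is $n_m = k^4 + O(k^2)$.
Their empirical distribution is within $O(k^{-2})$ of $\mu$, so its divergence from $\mu$ is $O(k^{-4})$.
The standard bound for the probability of a type class \cite[Section 11.1]{CT} gives $\mu(\mathcal{T}_m) \geq k^{-O(1)}$.

By Lemma \ref{lem:div} (ii), some $i \in [F]$ satisfies $D_i^{(3k^4)} \leq 3k^4R$.
By Lemma \ref{lem:div} (i) and (iii),
\[
\sum_{\bx \in \cS^{n_m}} \mu(\bx)\Bigl[\Bigl(\sqrt{q_i(\bx)/\mu(\bx)} - 1\Bigr)^2 + D^{(k^2)}_{\tau^{\ast}_i(\bx)}\Bigr] \leq D_i^{(n_m + k^2)} \leq 3k^4R.
\]
Hence the bracket is at most $k^{O(1)}R$ for some $\bx_m \in \mathcal{T}_m$.
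Put $i_m := \tau^{\ast}_i(\bx_m)$, $l_m := |f^{\ast}_i(\bx_m)|$, and $\xi := W_i\,\mu(\bx_0)$.
Since $\mu(\bx_m) = \mu(\bx_0)p^m$, the lemma follows from (\ref{eq:q}).
\qed

The next proof adapts the Hankel determinant method, which Pisot used for powers close to integers (see \cite[Chapter I]{Salem}).

\begin{lemma}
\label{lem:two}
For any non-dyadic $\mu$, we have $\Eup(\mu) \leq 2$.
\end{lemma}
\pf{Lemma \ref{lem:two}}
Suppose not.
Then for some fixed $\varepsilon > 0$ and infinitely many $k$, some $F \in \sF_k$ has redundancy at most $2^{-(2+3\varepsilon)k}$.
For large such $k$, Lemma \ref{lem:probe} gives positive numbers
\[
g_m := 2^{-l_m}W_{i_m} = \xi p^m\bigl(1 + O(2^{-(1+\varepsilon)k})\bigr), \qquad 0 \leq m \leq k^2.
\]
Keeping $g_m$ unchanged, increase $l_m$ until the integer $2^{l_m}g_m$ lies in $(2^{k-1}, 2^k]$. Then
\begin{equation}
\label{eq:lm}
2^{k-2} \leq 2^{l_m}\xi p^m \leq 2^{k+1}.
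\end{equation}
With $a_i := \lceil i\log(1/p) \rceil$, this implies $l_{m+i+j} \leq l_m + a_i + a_j + 3$.

Put $r_0 := \lceil 1/\varepsilon \rceil + 2$.
For $1 \leq r \leq r_0$, let $\Lambda^{(r)}_m := \det(g_{m+i+j})_{0 \leq i, j < r}$, and let $\Lambda^{(0)}_m := 1$.
The matrix $(2^{l_m + a_i + a_j + 3}g_{m+i+j})_{0 \leq i, j < r}$ has integer entries.
It is the sum of a matrix of rank one with entries $O(2^k)$ and a matrix with entries $O(2^{-\varepsilon k})$.
In the multilinear expansion of its determinant, each non-zero term takes at most one column from the first matrix. Therefore
\begin{equation}
\label{eq:Z}
Z^{(r)}_m := 2^{rl_m + c_r}\Lambda^{(r)}_m \ \text{ is an integer of size } O(2^{k - (r-1)\varepsilon k}),
\end{equation}
where $c_r := 3r + 2\sum_{i<r}a_i$ does not depend on $m$.

We claim that for large $k$ and $r = r_0, r_0 - 1, \ldots, 1$,
\[
\Lambda^{(r)}_m = 0 \qquad \text{for } r_0 - r \leq m \leq k^2 - r_0 - r.
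\]
The case $r = 1$ contradicts $g_m > 0$, so the claim proves the lemma.
The case $r = r_0$ follows from (\ref{eq:Z}).
Assume the claim for $r + 1$, and write its range as $m_0 \leq m \leq m_1$.
The Desnanot--Jacobi identity gives
\[
\Lambda^{(r)}_m\Lambda^{(r)}_{m+2} - \bigl(\Lambda^{(r)}_{m+1}\bigr)^2 = \Lambda^{(r+1)}_m\Lambda^{(r-1)}_{m+2} = 0 \qquad (m_0 \leq m \leq m_1).
\]
Suppose that $\Lambda^{(r)}_m \neq 0$ for some $m_0 + 1 \leq m \leq m_1 + 1$.
Then $\Lambda^{(r)}_{m_0}, \ldots, \Lambda^{(r)}_{m_1+2}$ are all non-zero, and they form a geometric progression with a rational ratio $t$.
With $n := m_1 + 2 - m_0 \geq k^2/2$, we have
\[
t^n = 2^{r(l_{m_0} - l_{m_1+2})}\, Z^{(r)}_{m_1+2}/Z^{(r)}_{m_0}.
\]
The two integers $Z$ here are non-zero and of size $O(2^k)$, so neither is divisible by the $n$-th power of an odd prime.
Hence $\log|t|$ is an integer.
On the other hand, (\ref{eq:lm}) gives $n\log|t| = nr\log p + O(k)$.
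Thus $r\log p$ is within $O(1/k)$ of an integer.
This is false for large $k$, because $r \leq r_0$ and $\log p$ is irrational.
\qed

\subsection{Sources with Algebraic Probabilities}
\label{subsec:algebraic}

In this subsection, all $\mu(s)$ are algebraic.
Let $\KK \subseteq \mathbb{C}$ be the Galois closure of the field that they generate, and let $d := [\KK : \mathbb{Q}]$.
Let $\ZZ[\mu]$ be the ring generated by the numbers $\mu(s)$.
Let $\Gamma$ be the multiplicative group generated by $2$ and the numbers $\mu(s)$; its elements are positive reals.

We normalize the absolute values $\|\cdot\|_v$ of $\KK$ as in \cite{Bilu}.
Namely, on $\mathbb{Q}$, $\|\cdot\|_v$ is the usual real or $\ell$-adic absolute value raised to the power $d_v/d$, where $d_v$ is the local degree.
The \emph{height} of $a \in \KK \setminus \{0\}$ is
\[
h(a) := \sum_v \log\max\{1, \|a\|_v\} = \frac{1}{2}\sum_v \bigl|\log\|a\|_v\bigr|.
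\]
It satisfies $h(1/a) = h(a)$ and $h(aa') \leq h(a) + h(a')$.
If $a$ is the value at $(\mu(s))_s$ of an integer polynomial $Q$, then
\begin{equation}
\label{eq:hpoly}
h(a) \leq \log\|Q\| + \deg Q \cdot \sum_s h(\mu(s)),
\end{equation}
where $\|Q\|$ is again the sum of the absolute values of the coefficients.

The next lemma is the converse counterpart of the two costs.
A code table can avoid both of them only if $W_i$ satisfies an unusually accurate arithmetic relation.

\begin{lemma}
\label{lem:local}
There is $\beta \in (0, 2/3]$, depending only on $\mu$ and equal to $2/3$ if $\mu$ is $b$-adic, with the following property.
Fix $\varepsilon > 0$. Let $k$ be large, $F \in \sF_k$, and $D_i^{(k^2)} \leq 2^{-(2-\beta+2\varepsilon)k}$.
Then there is $u \in \Gamma$ with $h(u) = O(k)$ satisfying one of the following conditions (a)--(c).
\begin{enumerate}[(a)]
\item $uW_i = z + O(2^{-\varepsilon k})$ for a positive integer $z = O(2^{(1-\beta/2)k})$.
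\item $u/W_i = z + O(2^{-\varepsilon k})$ for a positive integer $z = O(2^{(1-\beta/2)k})$.
\item $u/W_i = z(1 + O(2^{-k/2}))$ for a positive $z \in \ZZ[\mu]$ with $h(z) \leq k/(8d)$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem:local}}
Let $\beta \in (0, 2/3]$; its value is chosen at the end.
Write $W := W_i$ and $D := D_i^{(k^2)}$.
Let $\cD$ be the dictionary of the prefix-minimal words $\bx$ such that
\[
|f^{\ast}_i(\bx)| \geq k \qquad \text{or} \qquad \mu(\bx) < 2^{-\beta k}/W.
\]
Every $\bx \in \cD$ satisfies
\begin{equation}
\label{eq:minprob}
\mu(\bx) \geq \mu_{\min}2^{-\beta k}/W \geq \mu_{\min}4^{-k}.
\end{equation}
Hence $|\bx| \leq C_3k$, where $C_3$ depends only on $\mu$, and Lemma \ref{lem:div} (iii) applies to $\cD$ with the bound $D$.
Call $\bx \in \cD$ \emph{unfinished} if $|f^{\ast}_i(\bx)| < k$.
The set $M_i$ consists of $W$ cells of level $k$.
Call such a cell \emph{clean} if it meets no set $A_i(\bx)$ with $\bx$ unfinished.

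\emph{(i) The case where fewer than $W/2$ cells are clean}:
If $\bx$ is unfinished and $l := |f^{\ast}_i(\bx)|$, then $A_i(\bx)$ meets at most $2^{k-l}$ cells of level $k$.
So the numbers $2^{k-l}$ of the unfinished words sum to at least $W/2$.
By Lemma \ref{lem:div} (iii), some unfinished $\bx$ satisfies
\[
\Bigl(\sqrt{\mu(\bx)} - \sqrt{q_i(\bx)}\Bigr)^2 \leq 2^{k-l+1}D/W.
\]
Put $u := 2^l\mu(\bx)$ and $z := W_{\tau^{\ast}_i(\bx)}$.
Multiplying by $2^lW$ and using (\ref{eq:q}), we obtain
\[
\bigl(\sqrt{uW} - \sqrt{z}\bigr)^2 \leq 2^{k+1}D \leq 2 \cdot 2^{-(1-\beta+2\varepsilon)k}.
\]
Since $\bx$ is unfinished, $uW < 2^{(1-\beta)k}$.
Therefore $\sqrt{uW} + \sqrt{z} = O(2^{(1-\beta)k/2})$ and $|uW - z| = O(2^{-\varepsilon k})$. Thus (a) holds.

\emph{(ii) The case where at least $W/2$ cells are clean}:
For a clean cell $\Delta$, let $\cD_{\Delta}$ be the set of $\bx \in \cD$ such that $A_i(\bx)$ meets $\Delta$.
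These words have $|f^{\ast}_i(\bx)| \geq k$, so $A_i(\bx) \subseteq \Delta$.
Put $q_{\Delta} := \sum_{\bx \in \cD_{\Delta}}q_i(\bx)$.
Then $1/W - q_{\Delta}$ is the fraction of $M_i$ that lies in $\Delta$ and in none of the sets $A_i(\bx)$, $\bx \in \cD$.
By the triangle inequality and Lemma \ref{lem:div} (iii), summing over the clean cells,
\begin{equation}
\label{eq:clean}
\sum_{\Delta}\Bigl(\sqrt{\mu(\cD_{\Delta})} - \frac{1}{\sqrt{W}}\Bigr)^2
\leq 2\sum_{\Delta}\Bigl(\sqrt{\mu(\cD_{\Delta})} - \sqrt{q_{\Delta}}\Bigr)^2 + 2\sum_{\Delta}\Bigl(\frac{1}{W} - q_{\Delta}\Bigr) \leq 2D.
\end{equation}

Let $n_s(\bx)$ be the number of occurrences of $s$ in $\bx$.
Call $\bx$ \emph{typical} if
\[
\bigl|n_s(\bx) - \mu(s)|\bx|\bigr| \leq \sqrt{C_3\beta}\,k \qquad \text{for all } s \in \cS.
\]
Apply Hoeffding's inequality to each symbol and each length up to $C_3k$.
It shows that the non-typical words of $\cD$ have total probability at most $2\sigma C_3k\,\mathrm{e}^{-2\beta k} = o(2^{-\beta k})$.
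By (\ref{eq:minprob}), there are at most $W/4$ of them.
Hence at least $W/4$ clean cells $\Delta$ have only typical words in $\cD_{\Delta}$.
By (\ref{eq:clean}), one of these cells satisfies
\begin{equation}
\label{eq:cell}
W\mu(\cD_{\Delta}) = 1 + O(\sqrt{D}) = 1 + O(2^{-(1-\beta/2+\varepsilon)k}).
\end{equation}
In particular, $\cD_{\Delta}$ is non-empty, and its words have probabilities between $\mu_{\min}2^{-\beta k}/W$ and $2/W$.
Also, $|\cD_{\Delta}| = O(2^{\beta k})$.

Suppose first that $\mu$ is $b$-adic, and take $\beta = 2/3$.
Let $1/u$ be the least probability of a word of $\cD_{\Delta}$.
Then $z := u\mu(\cD_{\Delta})$ is a positive integer of size $O(2^{\beta k})$.
Since $\beta = 1 - \beta/2$, (\ref{eq:cell}) gives (b).

Otherwise, note that a typical word satisfies $\log(1/\mu(\bx)) = |\bx|H(\mu) + O(\sqrt{\beta}k)$.
Hence the lengths of any two words of $\cD_{\Delta}$ differ by $O(\sqrt{\beta}k)$, and so do their numbers $n_s$.
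For large $k$, the constants here do not depend on $\beta$.
Put $1/u := \prod_s \mu(s)^{\min_{\bx \in \cD_{\Delta}}n_s(\bx)}$.
Then $z := u\mu(\cD_{\Delta})$ is the value of an integer polynomial $Q$ with $\|Q\| = |\cD_{\Delta}|$ and $\deg Q = O(\sqrt{\beta}k)$.
From (\ref{eq:hpoly}), $h(z) = O(\sqrt{\beta}k)$.
Choose $\beta$ so small that $h(z) \leq k/(8d)$. Then (\ref{eq:cell}) gives (c).
\qed

A single code table may satisfy one of (a)--(c) by coincidence.
The following Lemma \ref{lem:dioph}, proved in Appendix A, shows that such coincidences cannot persist along a geometric progression.

\begin{lemma}
\label{lem:dioph}
For each $\varepsilon > 0$, there are integers $r \geq 2$ and $T$, depending only on $\varepsilon$ and $d$, such that the following situation does not occur for infinitely many $k$, whatever the implied constants.
There are a real $\xi > 0$ and $U_1, \ldots, U_r \in \Gamma$ with
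\[
Tk \leq h(U_i/U_j) = O(k) \qquad (i \neq j),
\]
and one of the following conditions holds for all $i = 1, \ldots, r$.
\begin{enumerate}[(I)]
\item $\xi U_i = z_i + O(2^{-\varepsilon k})$ for an integer $1 \leq z_i \leq 2^k$.
\item $\xi U_i = z_i(1 + O(2^{-k/2}))$ for a positive $z_i \in \ZZ[\mu]$ with $h(z_i) \leq k/(8d)$.
\end{enumerate}
Here $\xi$, $U_i$, and $z_i$ may all depend on $k$.
\end{lemma}

\begin{lemma}
\label{lem:algebraic}
If $\mu$ is non-dyadic and all $\mu(s)$ are algebraic, then $\Eup(\mu) \leq 2 - \beta$, where $\beta$ is given by Lemma \ref{lem:local}.
\end{lemma}
\pf{Lemma \ref{lem:algebraic}}
First we show that there is $c > 0$ such that
\begin{equation}
\label{eq:height}
h(p^m2^l) \geq c|m| \qquad \text{for all } m, l \in \ZZ.
\end{equation}
The function $t \mapsto \frac{1}{2}\sum_v\bigl|\log\|p\|_v + t\log\|2\|_v\bigr|$ attains a minimum $c$ on $\mathbb{R}$, and (\ref{eq:height}) holds with this $c$ by homogeneity.
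Suppose that the function vanishes at $t$.
A place above $2$ shows that $t$ is rational, while the inclusion $\KK \subseteq \mathbb{C}$ shows that $t = -\log p$.
This is impossible, so $c > 0$.

Now suppose $\Eup(\mu) > 2 - \beta$.
Then for some fixed $\varepsilon > 0$ and infinitely many $k$, some $F \in \sF_k$ has redundancy at most $2^{-(2-\beta+3\varepsilon)k}$.
For large such $k$, Lemma \ref{lem:probe} gives indices $i_m$ that satisfy the hypothesis of Lemma \ref{lem:local} and
\begin{equation}
\label{eq:Wm}
W_{i_m} = \xi p^m2^{l_m}\bigl(1 + O(2^{-(1-\beta/2+\varepsilon)k})\bigr).
\end{equation}
Let $u_m$ be given by Lemma \ref{lem:local} for $i_m$, and write $h(u_m) \leq C_4k$.
Take $r$ and $T$ from Lemma \ref{lem:dioph}, and fix an integer $T' \geq (T + 2C_4)/c$.
Among the values $m = T'k, 2T'k, \ldots, 3rT'k$, which are at most $k^2$, there are $r$ for which the same condition among (a)--(c) holds.

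For (a), put $U_m := p^m2^{l_m}u_m$. By (\ref{eq:Wm}), condition (I) holds.
For (b) or (c), put $U_m := p^{-m}2^{-l_m}u_m$ and replace $\xi$ by $1/\xi$. By (\ref{eq:Wm}), condition (I) or (II) holds, respectively.
For two of the chosen values $m \neq m'$, (\ref{eq:height}) gives
\[
h(U_m/U_{m'}) \geq cT'k - 2C_4k \geq Tk.
\]
Also, $l_m - l_{m'} = O(k)$ by (\ref{eq:Wm}) and $1 \leq W_{i_m} \leq 2^k$, so $h(U_m/U_{m'}) = O(k)$.
This contradicts Lemma \ref{lem:dioph}.
\qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{subsec:final}

\pf{Theorem \ref{thm:main}}
Statement (i) follows from Lemma \ref{lem:achieve} (i) and Lemma \ref{lem:two}.
Statement (ii) follows from Lemma \ref{lem:achieve} (iii) and Lemma \ref{lem:two}.
Statement (iii) follows from Lemma \ref{lem:algebraic}, since $\beta > 0$.
For a $b$-adic source, $\beta = 2/3$, so Lemma \ref{lem:algebraic} gives $\Eup(\mu) \leq 4/3$; together with (i), this proves (iv).
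Statement (v) follows from Lemma \ref{lem:achieve} (ii) and Lemma \ref{lem:kappa}.
\qed

\section{Conclusion}
\label{sec:conclusion}

We studied the least redundancy of $k$-bit delay decodable code-tuples for a fixed non-dyadic i.i.d.\ source.
Its lower and upper exponents lie between $4/3$ and $2$, and both endpoints occur.
The exponent is $2$ exactly when some probability is transcendental.
Among sources with rational probabilities, it is $4/3$ exactly for the $b$-adic sources.

For the remaining algebraic sources, which form a countable set, we have not determined the exponent, and we have not proved that $\Elo = \Eup$.
Also, the lower bounds on $R_k(\mu)$ in Theorem \ref{thm:main} (iii) and (iv) rest on the subspace theorem, so the proof does not tell from which $k$ onward they apply.

\section*{Appendix A}
\subsection*{Proof of Lemma \ref{lem:dioph}}

Let $\cV$ consist of the archimedean places of $\KK$ and all the places above a finite set of primes.
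A \emph{$\cV$-integer} (resp.\ \emph{$\cV$-unit}) is an element $a \in \KK$ with $\|a\|_v \leq 1$ (resp.\ $\|a\|_v = 1$) for all $v \notin \cV$.
We choose the primes so that all elements of $\Gamma$ are $\cV$-units.
Then their conjugates are also $\cV$-units, and $\ZZ[\mu]$ consists of $\cV$-integers.
Put $\mathrm{N}(a) := \prod_{v \in \cV}\|a\|_v$.
We have $\mathrm{N}(a) \leq 2^{h(a)}$ for $a \neq 0$, and $\mathrm{N}(a) = 1$ for a $\cV$-unit.

Since $\KK$ is Galois, each archimedean place has the form $\|a\|_v = |\phi_v(a)|^{d_v/d}$ for an automorphism $\phi_v$ of $\KK$.
The exponents $d_v/d$ of these places sum to $1$.
Let $v_0$ be the place given by the identity.

We use Schmidt's subspace theorem in the form due to Schlickewei \cite[Theorem 2.5]{Bilu}.
\begin{quote}
\emph{For each $v \in \cV$, let $L_{1, v}, \ldots, L_{n, v}$ be linearly independent linear forms in $n$ variables over $\KK$, and let $\gamma > 0$. Then the non-zero vectors $x = (x_1, \ldots, x_n)$ of $\cV$-integers satisfying
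\[
\prod_{v \in \cV}\prod_{i=1}^{n}\|L_{i, v}(x)\|_v \leq \Bigl(\prod_{\text{all } v}\max_i\|x_i\|_v\Bigr)^{-\gamma}
\]
lie in finitely many proper linear subspaces of $\KK^n$.}
\end{quote}

Below, a \emph{sequence} is a non-zero $\cV$-integer of height $O(k)$ that depends on $k$, where $k$ runs through an infinite set.
A finite family of sequences is \emph{independent} if each non-trivial linear combination with constant coefficients in $\KK$ vanishes for only finitely many $k$.
The following consequences of the subspace theorem are standard (cf.\ \cite{Evertse}).

\begin{lemma}
\label{lem:subspace}
Let $x_1, \ldots, x_n$ be independent sequences, and let $y := \sum_i c_ix_i$ with non-zero constants $c_i \in \KK$.
Then the following statements (i)--(iii) hold.
\begin{enumerate}[(i)]
\item For any fixed forms $L_{i, v}$ as above, $\prod_{v \in \cV}\prod_i\|L_{i, v}(x)\|_v \geq 2^{-o(k)}$.
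\item For any $\cV' \subseteq \cV$,
\[
\prod_{v \in \cV'}\frac{\|y\|_v}{\max_i\|x_i\|_v}\cdot\prod_{i=1}^{n}\mathrm{N}(x_i) \geq 2^{-o(k)}.
\]
\item If $x_0 := y$ is itself a sequence, then $h(x_i/x_j) \leq \sum_{l=0}^{n}\log\mathrm{N}(x_l) + o(k)$ for all $0 \leq i, j \leq n$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem:subspace}}
(Proof of (i))
Suppose that the product is at most $2^{-ck}$ for some $c > 0$ and infinitely many $k$.
Since the heights are $O(k)$, the subspace theorem applies to these vectors with a fixed $\gamma > 0$.
So infinitely many of them lie in one hyperplane, which contradicts independence.

(Proof of (ii))
Start with the coordinate forms at every place.
At each $v \in \cV'$, replace the form of the coordinate with the largest $\|x_i\|_v$ by the form defining $y$.
Only finitely many systems of forms arise in this way, and (i) applies to each of them.

(Proof of (iii))
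We have $\|x_0\|_v = O(\max_{l \geq 1}\|x_l\|_v)$ for each $v \in \cV$.
Hence (ii) with $\cV' = \cV$ gives
\[
\prod_{v \in \cV}\max_{0 \leq l \leq n}\|x_l\|_v \leq 2^{o(k)}\prod_{l=0}^{n}\mathrm{N}(x_l).
\]
By the product formula, $2^{h(x_i/x_j)} = \prod_{\text{all } v}\max\{\|x_i\|_v, \|x_j\|_v\}$.
This is at most the left side, because $x_i$ and $x_j$ are $\cV$-integers.
\qed

In the following proof, the use of a slowly growing space of monomials is Steinmetz's device from the theory of moving targets; see \cite{RV} for its arithmetic form.

\medskip
\pf{Lemma \ref{lem:dioph}}
Put $r := \lceil 3/\varepsilon \rceil + 1$.
Choose $n_0$ with $2^{n_0} > (n_0+1)^{rd}$, and put $T := r(n_0+1)^{rd} + 3$.
Suppose that the situation occurs for infinitely many $k$, always with the same condition (I) or (II).
After renumbering and rescaling $\xi$, we may assume that $U_1 = 1$ and $U_i \leq 1$ for all $i$.
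Then $h(U_i) = O(k)$.

\emph{The case (II)}:
Put $x_i := z_i/U_i$ for $i = 1, 2$.
Since $h(x_1/x_2) \geq (T - 1)k \to \infty$, these two sequences are independent.
We have $\mathrm{N}(x_i) = \mathrm{N}(z_i) \leq 2^{k/(8d)}$ and $|x_1 - x_2| = O(2^{-k/2})\max\{x_1, x_2\}$.
Apply Lemma \ref{lem:subspace} (ii) with $y = x_1 - x_2$ and $\cV' = \{v_0\}$.
Its left side is $O(2^{-k/(2d) + k/(4d)})$, a contradiction.

\emph{The case (I)}:
Since $U_i \leq 1$ and $z_i \geq 1$, we have
\begin{equation}
\label{eq:zi}
z_i - z_1U_i = O(2^{-\varepsilon k}), \qquad z_i/z_1 = U_i\bigl(1 + O(2^{-\varepsilon k})\bigr).
\end{equation}
By a \emph{monomial}, we mean a monomial in the $rd$ sequences $\phi(U_i)$, where $\phi$ runs through the automorphisms of $\KK$.
Every monomial is a $\cV$-unit.
Consider the finite family of all $z_iw$ and $U_iw$, where $w$ is a monomial of degree at most $n_0$.
Restrict $k$ to an infinite subset for which the space of linear relations holding identically in this family has the largest dimension.
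Then every relation that holds for infinitely many $k$ holds for all $k$.

Let $V_n$ be the $\KK$-span of the monomials of degree at most $n$.
Since $\dim V_0 = 1$ and $\dim V_{n_0} \leq (n_0+1)^{rd} < 2^{n_0}$, some $n < n_0$ satisfies $\dim V_{n+1} \leq 2\dim V_n$.
Choose bases $\cB \subseteq \cB'$ of $V_n$ and $V_{n+1}$ consisting of monomials.
We claim that the family
\begin{equation}
\label{eq:family}
z_1w \quad (w \in \cB'), \qquad z_iw \quad (2 \leq i \leq r,\ w \in \cB)
\end{equation}
is not independent.

Denote the corresponding variables by $X_{i, w}$, and start with the coordinate forms at every place.
For an archimedean $v$, $i \geq 2$, and $w \in \cB$, write $\phi_v^{-1}(U_i)w = \sum_{w' \in \cB'}\gamma_{w'}w'$ with constants $\gamma_{w'} \in \KK$.
At this place, replace the form $X_{i, w}$ by $X_{i, w} - \sum_{w'}\gamma_{w'}X_{1, w'}$.
The forms remain linearly independent, and the value of the new form has $v$-absolute value
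\[
\bigl\|w\,(z_i - z_1\phi_v^{-1}(U_i))\bigr\|_v = \|w\|_v\,|z_i - z_1U_i|^{d_v/d}.
\]
At a finite place, $\|z_iw\|_v \leq \|w\|_v$.
So in the product of Lemma \ref{lem:subspace} (i), each pair $(i, w)$ with $i \geq 2$ contributes at most $|z_i - z_1U_i| = O(2^{-\varepsilon k})$.
Each pair $(1, w)$ contributes $\mathrm{N}(z_1) \leq 2^k$.
The product is therefore
\[
O\bigl(2^{k|\cB'| - \varepsilon k(r-1)|\cB|}\bigr) = O(2^{-k}),
\]
which proves the claim.

Take a minimal dependent subfamily of (\ref{eq:family}), indexed by a set $\mathcal{J}$ of pairs. It satisfies
\begin{equation}
\label{eq:relation}
\sum_{(i, w) \in \mathcal{J}}c_{i, w}\,z_iw = 0
\end{equation}
with non-zero constants $c_{i, w}$, and $|\mathcal{J}| \leq T - 3$.
Lemma \ref{lem:subspace} (iii) and $h(z_i/z_j) \leq k$ give $h(w/w') \leq (T - 1)k$ for all $(i, w), (j, w') \in \mathcal{J}$ and large $k$.
Consequently,
\begin{equation}
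\label{eq:separate}
h\Bigl(\frac{U_iw}{U_jw'}\Bigr) \geq k \qquad \text{whenever } i \neq j.
\end{equation}

The $\cV$-units $U_iw$, $(i, w) \in \mathcal{J}$, are independent.
Indeed, in a minimal dependent subfamily all ratios would have height $o(k)$ by Lemma \ref{lem:subspace} (iii).
By (\ref{eq:separate}), its members would share the same $i$, which is impossible because $\cB'$ is a basis.
Hence Lemma \ref{lem:subspace} (ii) with $\cV' = \{v_0\}$ gives
\[
\Bigl|\sum_{(i, w) \in \mathcal{J}}c_{i, w}\,U_iw\Bigr| \geq 2^{-o(k)}\max_{(i, w) \in \mathcal{J}}|U_iw|.
\]
On the other hand, by (\ref{eq:relation}) this sum equals $\sum c_{i, w}(U_i - z_i/z_1)w$, which is $O(2^{-\varepsilon k})\max|U_iw|$ by (\ref{eq:zi}).
This is a contradiction.
\qed

\section*{Appendix B}
\subsection*{List of Notations}
\begin{longtable}{cp{12.5cm}}
$A_i(\bx)$, $M_i$, $W_i$ & the sets of a $k$-layout and the number of cells in $M_i$ (Definition \ref{def:layout}).\\
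$D_i^{(n)}$, $q_i$ & the divergence and the weights defined in (\ref{eq:q}).\\
$\Elo(\mu)$, $\Eup(\mu)$ & the lower and upper redundancy exponents (Definition \ref{def:exponent}).\\
$\sF_k$, $R_k(\mu)$ & the class of code-tuples considered and its least redundancy (Definition \ref{def:exponent}).\\
$h(a)$, $\|a\|_v$ & the height and the absolute values of $a \in \KK$ (Subsection \ref{subsec:algebraic}).\\
$I(\bc)$, $\bc M$ & the cell of $\bc$ and the copy of $M$ in it (Section \ref{sec:preliminary}).\\
$\KK$, $\Gamma$, $\ZZ[\mu]$ & the field, the group, and the ring of an algebraic source (Subsection \ref{subsec:algebraic}).\\
$(P, B, \eta)$ & the parameters of a division of the source (Definition \ref{def:divisible}).\\
$\kappa(\mu)$ & the invariant of a rational source defined in (\ref{eq:kappa}).\\
\end{longtable}

\end{document}
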